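# Sharp Limits on Staggered Clock Audits Against GNSS Timing Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inspection game of Provan and Zhu, the two clocks at an open breaker are audited together, so both are most vulnerable at the same instant. We ask how much can be saved by auditing them at different times. Clocks are the vertices of a graph, each audit has a price, and the ages of the two clocks at each breaker must stay in a *safe set*. If the safe sets are convex, no schedule is cheaper by more than a factor $4/3$ than fixed periods with arbitrary phases. If they are convex in the squared ages, as when safety is certified by holdover oscillators alone, the factor is $\sqrt{8/5}$. Both constants hold for every graph and all prices, and both are attained. The best fixed periods solve a convex program, and assuming the Unique Games Conjecture, approximating the least cost within any smaller constant is NP-hard. For identical clocks, the largest minimum spacing between audits is determined by the circular chromatic number of the graph. For designs with an adequate holdover check at every clock and no trusted reference, we bracket the game's evidence criterion between two convex sets. On the original 50 Hz island with two TCXOs, rescheduling reduces 331 audits per day to about 219, and no safe schedule uses fewer than 187.

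## I. Introduction

A GNSS spoofer can make an islanded generator reconnect out of phase by pulling apart the clocks of the two phasor measurement units (PMUs) at its breaker. Provan and Zhu [1] measure the visibility of such an attack by its *evidence*, a Kullback–Leibler divergence. They compute how long the defender may wait between clock audits before some successful attack leaves too little of it.

Their harmonic rule shows that the vulnerabilities of the two clocks add. Each vulnerability grows with the *age* of the clock, the time since its last audit, and joint audits make the two ages peak together. Alternating the audits does better, and unequal clocks can benefit from irregular patterns. This suggests a question: *how much can the timing of the audits save, and how much of that saving can an efficient algorithm secure?*

*Approach.* We summarize each breaker by the pairs of ages at which it is safe. We then compare the cheapest safe schedule with the cheapest *uncoordinated* plan, in which each clock has its own period and safety must hold whatever the phases.

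*Key insight.* The difference of two ages changes only at an audit. We construct a function of this difference that an audit of one clock raises by at most one, and that an audit of the other lowers by at least a convex function of its age. Jensen's inequality then constrains the average audit rates of every safe schedule. The constraint concerns one breaker at a time, so it passes to networks without loss.

*Contributions.*

1. *Two clocks* (Theorem 1). The mean audit periods of a safe schedule lie in $\frac43$ times the safe set if that set is convex, and in $\sqrt{8/5}$ times it if it is convex in the squared ages. Both constants are sharp.
2. *Networks* (Theorem 2). Under the same hypotheses, these constants bound the value of coordination on every graph. For the designs of Assumption 1, this certifies a joint choice of oscillators and periods against all schedules (Corollary 1).
3. *Complexity* (Theorem 3). Assuming the Unique Games Conjecture (UGC), the two constants are the exact approximation thresholds for linear and quadratic safe sets.
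4. *Topology* (Theorem 4). With one symmetric safe set at all breakers, the largest minimum spacing is an explicit function of the circular chromatic number.

*Related work.* The game and its one-clock evidence bounds come from [1], which optimizes the monitors for a common audit time. Undetected time error under holdover monitoring is also studied in [2].

With a linear safe set, our two-clock problem is, after reversing time, that of two products sharing a warehouse. For equally spaced orders the two-product case is well understood, and the ratio $4/3$ already appears there [3], [4]; see [5] for recent work on many products. For arbitrary policies, the standard tool is the peak-usage bound of Anily [6] and of Gallego, Queyranne and Simchi-Levi [7]. For two products it gives $4/3$ at equal consumption rates, but tends to $2$ as the rates separate. Segev [8] beats the factor $2$ algorithmically for one shared linear constraint. We have not found the sharp constant for arbitrary schedules and rates, its quadratic counterpart, or the thresholds on graphs in this literature.

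Our hardness proof reduces from the independent-set problem of Bansal and Khot [9]. A proof of the UGC has recently been announced [10]; we keep it as an explicit hypothesis. Theorem 4 adapts the known link between alternating schedules and circular colorings [11].

### A. Notation and conventions

A *safe set* is a compact set $K\subset[0,\infty)^2$ with nonempty interior that is *down-closed*: lowering a coordinate toward zero never leaves $K$. It is *$p$-convex* if $\{(x^p,y^p):(x,y)\in K\}$ is convex. Throughout, $p\in\{1,2\}$; a 2-convex safe set is also convex. For real $k\ge2$, let
$$
\Gamma_p(k)=\Big(\frac{2}{1+(1-1/k)^p}\Big)^{1/p},\qquad \Gamma_p=\Gamma_p(2).
$$
Thus $\Gamma_1=4/3$ and $\Gamma_2=\sqrt{8/5}$.

## II. The Scheduling Problem

**Definition 1 (Audit network).** An *audit network* consists of a finite simple graph $G=(V,E)$ of clocks and breakers, a price $c_i>0$ for each clock, and a safe set $K_{ij}$ for each breaker.

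1. A *schedule* gives each clock a locally finite set of audit times in $[0,\infty)$ that contains $0$.
2. For $t>0$, the *age* $x_i(t)$ is the time since the last audit of clock $i$ strictly before $t$. The number of its audits in $(0,t]$ is $M_i(t)$.
3. The schedule is *safe* if $(x_i(t),x_j(t))\in K_{ij}$ for all $ij\in E$ and $t>0$.
4. Its *cost* is $\liminf_{t\to\infty}t^{-1}\sum_ic_iM_i(t)$.
5. Numbers $T_i\in(0,\infty)$ are *mean periods* of the schedule if $M_i(t)/t\to1/T_i$ for all $i$ along one common sequence $t\to\infty$.

Isolated clocks need no audits and are omitted when we speak of periods.

**Definition 2 (Two optimal costs).** The *coordinated cost* $C^\star$ is the infimum of the costs of safe schedules. The *uncoordinated cost* is
$$
C^{\rm u}=\min\Big\{\sum_i\frac{c_i}{T_i}:\ T_i>0,\ \ (T_i,T_j)\in K_{ij}\text{ for all }ij\in E\Big\}.\tag{1}
$$

By down-closedness, periods feasible for (1) are safe with any phases, so $C^\star\le C^{\rm u}$. For convex safe sets, (1) is a convex program.

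*Modeling choices.* Schedules are public, audits are exact, and simultaneous audits earn no discount. Schedules need not be periodic or evenly spaced.

*Roadmap.* Section III derives safe sets from the game. Section IV treats one breaker, Section V treats networks, and Section VI returns to the island of [1].

## III. The Game Behind the Safe Sets

We keep the notation of [1]: frame length $T_s$, nominal frequency $f_0$, drift limit $\bar\gamma$, step limit $\Delta=\bar\gamma T_s$, damaging bias $\tau^{\rm c}>2\Delta$, and evidence threshold $h$.

**Assumption 1.** Each vertex is a utility or island side satisfying Assumptions 1–3 of [1], with noises independent across vertices. It has no trusted reference, and it has a holdover check of precision $\lambda_i\ge2h/\bar\gamma^2$. Each audit starts a new holdover window with an independent oscillator offset. An attack on a clock begins after that clock's last audit.

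All oscillators considered in [1] meet the precision condition. For ages $x,y$ that are whole numbers of frames, let $\mathcal E^\star_{ij}(x,y)$ be the least evidence of a rate-limited attack that reaches the differential bias $\tau^{\rm c}$ at breaker $ij$ at those ages. It is $+\infty$ if there is no such attack. A schedule on the frame lattice is *$h$-safe* if $\mathcal E^\star_{ij}\ge h$ at every frame and every breaker.

For an island, put $\mu_i=f_0^2/(q_dT_s)$ and $t_i=N_gT_s$, where $q_d$ is its load variance and $N_g$ is the constant of [1, Lemma 3]. For a utility side, put $\mu_i=t_i=0$. With the comparison noise $\sigma_o$ and the frequency uncertainty $s_i$ of [1], define
$$
v_i^+(t)=\sigma_o^2+\frac{(t+t_i)^2}{\lambda_i+\mu_i(t+t_i)},\qquad
v_i^-(t)=\frac{t^2}{\lambda_i+f_0^2/s_i^2+\mu_it},
$$
and, within $[0,\infty)^2$,
$$
K^{\rm in}_{ij}=\Big\{v_i^+(x)+v_j^+(y)\le\frac{(\tau^{\rm c}-2\Delta)^2}{2h}\Big\},\qquad
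K^{\rm out}_{ij}=\Big\{v_i^-(x)+v_j^-(y)\le\frac{(\tau^{\rm c})^2}{2h}\Big\}.\tag{2}
$$
Up to an additive constant, each $v_i^\pm$ is the square of an affine function divided by a positive affine function. It is therefore jointly convex in $(t,\lambda_i)$. It is also increasing and unbounded in $t$.

**Proposition 1 (Convex brackets).** Let Assumption 1 hold. For ages on the frame lattice,
$$
(x,y)\in K^{\rm in}_{ij}\ \Longrightarrow\ \mathcal E^\star_{ij}(x,y)\ge h\ \Longrightarrow\ (x,y)\in K^{\rm out}_{ij}.
$$

*Interpretation.* The inner set remains a certificate if a monitor is ignored. Using only holdover checks ($\mu_i=t_i=0$) gives a quarter ellipse. Using only the PMUs of two islands ($\lambda_i=0$) gives a triangle. These are the "paid once" and "paid every frame" regimes of [1], and they correspond to $p=2$ and $p=1$.

*Proof.* Subtract the effect of the commands, as in [1, Theorem 1]. The records of different vertices are then independent. Each is unaffected before its own last audit and is in steady state at that audit. The evidence is thus a sum of the one-clock evidences $\mathcal E_i$ of [1], each over its own window.

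Suppose clock $i$ has age $t$ and final bias $\xi_i$. Its bias one frame earlier has magnitude at least $|\xi_i|-\Delta$. For ages of at least two frames, [1, Lemma 3(b),(c)] gives
$$
2\mathcal E_i\ge(|\xi_i|-\Delta)_+^2\Big[\frac1{t^2/\lambda_i+\sigma_o^2}+\frac{\mu_i}{t+t_i}\Big]\ge\frac{(|\xi_i|-\Delta)_+^2}{v_i^+(t)}.
$$
For the last step, put $B=\lambda_i/(t+t_i)^2$ and $B'=\mu_i/(t+t_i)$. The bracket is at least $B/(1+\sigma_o^2B)+B'$, and hence at least $(B+B')/(1+\sigma_o^2(B+B'))=1/v_i^+(t)$. For smaller ages $|\xi_i|\le\Delta$, so the final bound is trivial. Since $|\xi_i|+|\xi_j|\ge\tau^{\rm c}$, the Cauchy–Schwarz inequality proves the first implication.

By [1, Lemma 3(a)–(c)], a ramp of drift $\gamma$ that reaches $\xi_i=\gamma t$ has
$$
2\mathcal E_i\le\gamma^2(\lambda_i+f_0^2/s_i^2+\mu_it)=\xi_i^2/v_i^-(t).
$$
The explanations used in that lemma also apply to a window of one frame. If $(x,y)\notin K^{\rm out}_{ij}$, split $\tau^{\rm c}$ between opposite ramps in the proportion $v_i^-(x):v_j^-(y)$, so that a clock of age zero receives nothing. The two bounds sum to $(\tau^{\rm c})^2/(v_i^-(x)+v_j^-(y))<2h$. In particular each ramp has $\gamma^2\lambda_i<2h$, so it obeys the rate limit. Hence $\mathcal E^\star_{ij}(x,y)<h$. ∎

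## IV. The Value of Staggering Two Clocks

### A. Warm-up: identical clocks

Let
$$
K_p=\{(x,y)\in[0,\infty)^2:\ x^p+y^p\le2\}.
$$
Joint audits are safe up to period $1$. If the audits alternate evenly with period $T$, the ages peak at $(T,T/2)$ and $(T/2,T)$, so they are safe up to $T=\Gamma_p$. Neither unequal clocks nor irregular schedules improve on this factor, as we now show.

### B. The sharp bound

**Theorem 1 (Staggering inequality).** Let $p\in\{1,2\}$ and let $K$ be a $p$-convex safe set. The mean periods of every safe two-clock schedule satisfy
$$
(T_1,T_2)\in\Gamma_pK.
$$
For $K=K_p$, no smaller constant is valid.

*Interpretation.* Given any safe schedule, keep only its two average audit rates and multiply both by $\Gamma_p$. Evenly spaced audits at the new rates are safe without any coordination.

The proof uses a potential function, in the manner of average-cost dynamic programming.

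**Lemma 1 (Potential).** Let $K=\{(x,y):0\le y\le Y,\ 0\le x\le f(y)\}$ be a safe set, with $f\ge0$ continuous, concave and nonincreasing. Let $\psi:(-\infty,Y)\to(0,\infty)$ be convex and nondecreasing, with
$$
\int_{y-x}^{y}\psi\le1\quad\text{for all }(x,y)\in K.\tag{3}
$$
Then $\phi(y)=\int_{-f(y)}^{y-f(y)}\psi\in[0,\infty]$ is strictly increasing on $[0,Y]$, and the mean periods of every safe schedule satisfy $\phi(T_2)\le T_2/T_1$.

*Proof.* Write $\phi(y)=\int_0^1y\,\psi(sy-f(y))\,ds$. For each $s<1$, both factors of the integrand are nonnegative, nondecreasing and convex in $y$. Their product is convex and strictly increasing, and so is $\phi$. The function $\phi$ is finite and continuous on $[0,Y)$. By monotone convergence it is also continuous at $Y$, possibly with value $\infty$.

At ages $(x,y)$, let $U=\int_0^{y-x}\psi$. This quantity starts at $0$, is constant between audits, and is at least $-\int_{-f(0)}^0\psi$. Process simultaneous audits one after the other; the intermediate state lies in $K$ by down-closedness.

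An audit of clock 1 raises $U$ by at most $1$, by (3). An audit of clock 2 lowers it by $\int_{-x}^{y-x}\psi$. This is at least $\phi(y)$, because $x\le f(y)$ and $\psi$ is nondecreasing. If $y_1,y_2,\dots$ are the successive audit intervals of clock 2, then
$$
\sum_{m\le M_2(t)}\phi(y_m)\le M_1(t)+O(1),\qquad t-Y\le\sum_{m\le M_2(t)}y_m\le t.
$$
Divide by $M_2(t)$, apply Jensen's inequality, and pass to the limit. ∎

**Lemma 2 (Triangles).** If $a,b>0$ and a schedule is safe for $\{ax+by\le1\}$, then $aT_1+bT_2\le4/3$.

*Proof.* Rescale time so that $a+b=1$, and label the clocks so that $n=T_2/T_1\ge1$. The ratio $n$ need not be an integer. Take
$$
f(y)=\frac{1-by}{a},\qquad \psi(d)=\frac{b}{(1-bd)\log(1/a)}.
$$
Condition (3) holds because $1-by+bx\le(1-by)/a$ on the triangle. With $H=bT_2$, Lemma 1 reads
$$
\log\frac{1-bH}{1-H}\le n\log\frac1a,\qquad\text{that is,}\qquad H\le\frac{1-a^n}{1-ba^n}.
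$$

Put $\alpha=\sqrt a$, $s=\alpha^n$ and $\beta=\alpha/(1+\alpha)$. The inequality $\tanh(nt)\le n\tanh t$, at $e^{-2t}=\alpha$, gives $\frac{1-s}{1+s}\le n\frac{1-\alpha}{1+\alpha}$. Hence $a(1-s^2)/(nb)\le\beta^2(1+s)^2$, and
$$
aT_1+bT_2=H\Big(1+\frac a{nb}\Big)\le\frac{1-s^2+\beta^2(1+s)^2}{1-(1-\alpha^2)s^2}.
$$
Let $\zeta=s/(1+s)\in(0,\beta]$. The right side is at most $4/3$ exactly when
$$
Q(\zeta):=1-2\zeta+4\alpha^2\zeta^2-3\beta^2\ge0.
$$
If $4\alpha^2\beta\le1$, then $Q$ decreases on $[0,\beta]$, so
$$
Q(\zeta)\ge Q(\beta)=\frac{(1-2\alpha^2)^2}{(1+\alpha)^2}\ge0.
$$
Otherwise $4\alpha^3>1+\alpha$, so $8\alpha^3>3\alpha+1$. The minimum of $Q$ over the real line is then
$$
1-\frac1{4\alpha^2}-3\beta^2=\frac{(1-\alpha)(8\alpha^3-3\alpha-1)}{4\alpha^2(1+\alpha)^2}>0.\qquad∎
$$

For an ellipse we use a square-root potential, for which (3) describes a parabola. The next lemma supplies enclosing parabolas for the extreme ratios $T_2/T_1=\infty$ and $T_2/T_1=1$. All other ratios will follow by interpolation.

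**Lemma 3 (Two parabolas).** Let $\rho\in[\frac35,\frac53]$, and put
$$
A=\tfrac58(1+\rho),\qquad u=\sqrt{(A-1)/\rho},\qquad z=\tfrac12(1+4\rho).
$$
If $x,\eta\ge0$ and $\rho x^2+\eta^2\le A$, then
$$
z(x^2-1)+4\eta\le2+1/z,\tag{4}
$$
$$
2z(x^2-1)-2x+4\eta+4u\le2.\tag{5}
$$

*Proof.* The range of $\rho$ gives $\max\{1,\rho\}\le A\le5\rho/3$.

For (4), completing the square in $\eta$ gives $zx^2+4\eta\le zA/\rho+4\rho/z$. Since $4\rho-1=2z-2$, it suffices that $z^2(A/\rho-1)\le2$. This is equivalent to
$$
48\rho^3-56\rho^2+27\rho-5\ge0.
$$
The cubic equals $\frac12$ at $\rho=\frac12$. It is increasing, because its derivative has negative discriminant.

The left side of (5) increases with $\eta$, so we may assume $\rho x^2+\eta^2=A$. Using $4u^2=\frac52-\frac3{2\rho}$, the left side minus the right side equals
$$
(x-1)^2-S-(2u-1)^2,\qquad S=(2\eta-1)^2+\frac{3(\rho-1)^2}{2\rho}.
$$
It suffices to show $(x-1)^2\le S$.

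If $x\le\frac12$, then $\eta^2\ge A(1-x^2)\ge1-x^2$. Thus $\eta\ge1-x^2\ge1-x/2$, which gives $2\eta-1\ge1-x\ge0$.

If $x\ge\frac12$, apply the Cauchy–Schwarz inequality to the identity
$$
\rho(x^2-1)=\tfrac38(1-\rho)-\tfrac14(2\eta+1)(2\eta-1).
$$
Since $(2\eta+1)^2\le9A\le15\rho$, we obtain
$$
\rho^2(x+1)^2(x-1)^2\le S\Big[\frac{(2\eta+1)^2}{16}+\frac{3\rho}{32}\Big]\le\frac{33}{32}\rho S.
$$
The claim follows because $\rho(x+1)^2\ge\frac{27}{20}>\frac{33}{32}$. ∎

**Lemma 4 (Ellipses).** If $a,b>0$ and a schedule is safe for $\{ax^2+by^2\le1\}$, then $aT_1^2+bT_2^2\le8/5$.

*Proof.* Label the clocks so that $n=T_2/T_1\ge1$, and put $\epsilon=1/n$. Suppose the bound fails. Choose $\theta\in(0,1)$ with $\theta^2(aT_1^2+bT_2^2)=8/5$, and rescale time so that $\theta T_1=1$. Then $T_1>1$, $T_2>n$ and $a+bn^2=8/5$.

With $\rho=a/(bn^2)$ and $\eta=y/n$, the ellipse is $\rho x^2+\eta^2\le A=\frac58(1+\rho)$. No audit interval exceeds the corresponding semi-axis, so the ellipse contains $(T_1,0)$ and $(0,T_2)$. Hence $A>\max\{1,\rho\}$, that is, $\frac35<\rho<\frac53$. Lemma 3 applies, and its $u$ equals $f(n)$, where $x=f(y)$ is the boundary of the ellipse.

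Put $\nu=1/((1+\epsilon)z)<1$ and $w=\epsilon\nu$. Add $1-\epsilon$ times (4) to $\epsilon$ times (5), and multiply by $\nu$. Throughout the safe set, this gives
$$
(x-w)^2+4wy\le(1+\nu)^2-4wu=:4wD.
$$
Thus $y\le D$ and $x\le w+2\sqrt{w(D-y)}$ there. The latter inequality says that
$$
\sqrt{D-y+x}-\sqrt{D-y}\le\sqrt w,
$$
which is (3) for the convex increasing function $\psi(d)=1/\big(2\sqrt{w(D-d)}\big)$.

Since $wn=\nu$, we have $4w(D+u)=(1+\nu)^2$ and $4w(D+u-n)=(1-\nu)^2$. Therefore
$$
\phi(n)=\frac{\sqrt{D+u}-\sqrt{D+u-n}}{\sqrt w}=\frac\nu w=n.
$$
As $T_2>n$, it follows that $\phi(T_2)>n=T_2/T_1$. This contradicts Lemma 1. ∎

*Proof of Theorem 1.* Suppose $(T_1,T_2)\notin\Gamma_pK$. Then a linear form is strictly larger at $(T_1^p,T_2^p)/\Gamma_p^p$ than its maximum over the compact convex set $\{(x^p,y^p):(x,y)\in K\}$. By down-closedness, this remains true when negative coefficients are replaced by zero. By compactness, it remains true when both coefficients are then slightly increased.

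After normalization we have $a,b>0$ with $K\subseteq\{ax^p+by^p\le1\}$ and $aT_1^p+bT_2^p>\Gamma_p^p$. This contradicts Lemma 2 or Lemma 4. The warm-up proves sharpness. ∎

### C. What the hypotheses buy

*Convexity.* For $K=\{\min(x,y)\le1,\ \max(x,y)\le2\}$, even alternation with period $2$ is safe. The conclusion of Theorem 1 then needs the constant $2$.

*Two clocks per constraint.* Identical clocks are no longer extremal when three clocks share one constraint $\sum_ia_ix_i\le1$. Three identical clocks audited evenly in turn give $\sum_ia_iT_i=3/2$. Instead, alternate two identical clocks with $a_iT_i=0.62$, so that the slack repeatedly falls linearly from $0.69$ to $0.07$. Audit the third whenever the constraint binds. As $a_3\to\infty$, $a_3T_3$ tends to the harmonic mean of the slack, and the sum tends to $1.24+0.62/\log(69/7)>1.51$.

## V. The Defender's Schedule on a Network

### A. The value of coordination

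**Theorem 2 (Networks).** Let $p\in\{1,2\}$. In every audit network whose safe sets are $p$-convex,
$$
C^\star\le C^{\rm u}\le\Gamma_pC^\star.
$$
The right inequality is an equality for one breaker with equal prices and safe set $K_p$.

*Interpretation.* Coordination saves at most 25% of the uncoordinated cost for convex safe sets, and at most 21% for 2-convex ones.

*Proof.* Take a safe schedule of finite cost $C$ and a sequence of times that attains its lower limit. Pass to a subsequence along which every $M_i(t)/t$ converges. The limits are finite because prices are positive, and positive because ages are bounded. The resulting mean periods satisfy $\sum_ic_i/T_i=C$. By Theorem 1 on each edge, $(T_i/\Gamma_p)_i$ is feasible for (1), so $C^{\rm u}\le\Gamma_pC$.

For one breaker with unit prices and safe set $K_p$, feasible periods have $1/T_1+1/T_2\ge4/(T_1+T_2)\ge2$. Even alternation costs $2/\Gamma_p$. ∎

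**Corollary 1 (Monitors and periods together).** Let $\mathcal D$ be a nonempty compact convex set of designs $\lambda$ satisfying Assumption 1. Minimize $\sum_ic_i/T_i$ over $T$ and $\lambda\in\mathcal D$, subject either to $(T_i,T_j)\in K^{\rm in}_{ij}$ on all edges or to $(T_i,T_j)\in K^{\rm out}_{ij}$ on all edges.

(a) Both problems are convex programs.

(b) Every feasible point of the inner program with all $T_i\ge T_s$ gives an $h$-safe schedule when its periods are rounded down to whole frames.

(c) Every $h$-safe schedule, for every design in $\mathcal D$, costs at least $3/4$ of the value of the outer program.

*Proof.* Part (a) follows from the joint convexity of $v_i^\pm$, and (b) from Proposition 1. For (c), an $h$-safe schedule has its ages in $K^{\rm out}_{ij}$ at every frame. Between frames the ages are at most those at the next frame, so the schedule is safe for the outer sets. Apply Theorem 2 with $p=1$. ∎

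### B. The approximation threshold

Call a network *$p$-uniform* if all prices are $1$ and all safe sets are $K_p$. Up to the unit of time, these are the two single-monitor certificates described after Proposition 1, with identical hardware. For an integer $k\ge2$, consider the following statement.

> $(\mathrm H_k)$ For every $\delta>0$, it is NP-hard to distinguish graphs with $k$ disjoint independent sets covering at least $(1-\delta)|V|$ vertices from graphs whose independent sets all have at most $\delta|V|$ vertices.

The UGC implies $(\mathrm H_2)$ [9]. The statement $(\mathrm H_4)$ holds unconditionally, by the 2-to-2 Games Theorem [12] and the reduction of [13].

**Theorem 3 (Threshold).** Let $p\in\{1,2\}$. Consider networks with rational prices and safe sets $\{a_{ij}x^p+b_{ij}y^p\le1\}$, where $a_{ij},b_{ij}$ are positive rationals.

(a) For every $\varepsilon>0$, a safe schedule of cost at most $(\Gamma_p+\varepsilon)C^\star$ can be found in polynomial time.

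(b) Assuming the UGC, approximating $C^\star$ within any constant below $\Gamma_p$ is NP-hard, even for $p$-uniform networks.

(c) Without the UGC, the same holds for every constant below $\Gamma_p(4)$, which is $8/7$ for $p=1$ and $\sqrt{32/25}$ for $p=2$.

*Interpretation.* Under the UGC and $\mathrm P\ne\mathrm{NP}$, ignoring the phases gives the best constant guarantee available in polynomial time.

*Proof.* For (a), solve (1) to the required relative accuracy by the ellipsoid method [14] and apply Theorem 2. The constraints bound each $T_i$ from above. The cost $C_0$ of any feasible point gives the lower bound $T_i\ge c_i/C_0$ at the optimum. These bounds can be taken of polynomial bit length.

For (b) and (c), we show that $(\mathrm H_k)$ gives hardness below $T:=\Gamma_p(k)$. Take the $p$-uniform network on the given graph.

Suppose all independent sets have at most $\delta|V|$ vertices. In a safe schedule, the clocks of age greater than $1$ form an independent set at every instant. During $(0,t]$, clock $i$ has age at most $1$ for a total time of at most $M_i(t)+1$. Hence $\sum_i(M_i(t)+1)\ge(1-\delta)|V|t$, and
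$$
C^\star\ge(1-\delta)|V|.
$$

Suppose instead that $k$ disjoint independent sets cover all but $\delta|V|$ vertices. Audit the $m$th set with period $T$ and phase $mT/k$. Audit the remaining clocks with period $\ell=(1-1/k)T\ge\frac12$. On every edge, both ages are always at most $T$, and at least one is at most $\ell$. The initial audit at time $0$ only lowers ages. Since $T^p+\ell^p=2$, the schedule is safe, and
$$
C^\star\le(1/T+2\delta)|V|.
$$
The ratio of the two bounds tends to $T$ as $\delta\to0$. ∎

### C. Which networks gain

An operator may care about the shortest interval between two audits of the same clock. A schedule has *spacing $T$* if any two audits of one clock at positive times are at least $T$ apart.

The *circular chromatic number* $\chi_c(G)$ is the least length of a circle on which the vertices can be placed with adjacent vertices at distance at least $1$. For a graph with an edge, it lies between $2$ and the chromatic number [15].

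**Theorem 4 (Largest spacing).** Let $G$ have an edge, and let all breakers have the same symmetric safe set $K$, convex or not. A safe schedule of spacing $T>0$ exists if and only if
$$
\big(T,\ (1-1/\chi_c(G))\,T\big)\in K.\tag{6}
$$
For a $p$-uniform network, the largest spacing is therefore $\Gamma_p(\chi_c(G))$.

*Interpretation.* Among $p$-uniform networks, the bipartite ones, including all radial ones, gain the full factor $\Gamma_p$ over joint audits. Planar ones gain at least $\Gamma_p(4)$, by the four color theorem.

*Proof.* If (6) holds, scale an optimal placement to a circle of length $T$, and use the positions as the phases of audits with period $T$. At every breaker, both ages are at most $T$ and the smaller is at most $(1-1/\chi_c)T$.

Conversely, take a safe schedule of spacing $T$. If $(T,T)\in K$, then (6) holds. Otherwise $\ell=\max\{y:(T,y)\in K\}$ is less than $T$. Choose $t_0$ such that every non-isolated clock has been audited in $(0,t_0)$.

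At each audit after $t_0$, the audited clock has age at least $T$, so its neighbors have age at most $\ell<T$. Adjacent clocks therefore alternate strictly, and each gap between an audit of one and the next audit of the other is at most $\ell$. Two consecutive gaps sum to at least $T$, so each is also at least $T-\ell$.

Place each clock at the time of its first audit after $t_0$, modulo $T$. Adjacent clocks are at circular distance at least $T-\ell$. Thus $\chi_c\le T/(T-\ell)$, or $\ell\ge(1-1/\chi_c)T$, which gives (6). ∎

## VI. Case Study: The 50 Hz Island

*Setup.* We use the parameters of [1], its threshold $h_Z=4.77$, and unit prices. Let $x$ and $y$ be the utility and island ages in seconds. To the displayed precision, the inner set in (2) is
$$
\frac{x^2}{X^2}+\frac{(y+2.72)^2}{X^2+4028.4\,(y+2.72)}\le1,\tag{7}
$$
with $X=554.76$ for two temperature-compensated oscillators (TCXOs) and $X=55476$ for two oven-controlled ones (OCXOs). Ages increase between audits, so a periodic schedule is verified by checking (7) just before each audit of one cycle.

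**Table I.** Audits per day, counting each clock separately. The last column is Corollary 1(c) and applies to every $h_Z$-safe schedule.

| Oscillators | Joint audits [1] | Uncoordinated | Staggered | Lower bound |
|---|---:|---:|---:|---:|
| Two TCXOs | 330.8 | 251.6 | 219.3 | 187.8 |
| Two OCXOs | 4.35 | 4.35 | 3.44 | 3.25 |

*Two TCXOs.* Joint audits have period 522 s. The uncoordinated plan uses 444 s for the utility clock and 1515 s for the island clock. The staggered schedule repeats every 1970 s, with an island audit at 0 and utility audits at 145, 655, 1130 and 1569 s. The utility audits come closer together as the island clock ages.

*Two OCXOs.* The two sides are now almost equally well monitored, and unequal periods gain almost nothing. A cycle of 50250 s, with the island audit at 0 and the utility audit at 23700 s, lengthens the period from 11.0 h to about 14.0 h.

In both cases the values of the inner and outer programs differ by less than 0.5%. The staggered schedules are feasible examples, and we do not claim that they are optimal.

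## VII. Conclusion

For convex safe sets, coordinating audit times is worth at most a factor $4/3$, and for 2-convex ones at most $\sqrt{8/5}$. Two identical clocks attain these factors. Under the UGC, they are also the approximation thresholds of the linear and quadratic network problems.

For practice, the results suggest choosing separate periods first, by convex optimization together with the oscillators. Staggering can then be added where the topology permits, with a known limit on the further saving.

The connection to the game rests on Assumption 1. As in [1], safety certifies evidence and does not establish the power of one detector against an unknown attack. The hardness result concerns the linear and quadratic certificates; we have not proved it for the exact evidence. Discounts for joint audits, secret schedules, and the sharp constant for constraints on three or more clocks remain open.
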